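# Ultrahigh dimensional portfolio allocation via a row-sparse Cholesky factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for sparse Cholesky estimators of a precision matrix requires each variable to have few predictors, and also to predict few others. A market index violates the second requirement. This paper asks how many assets $p$ can be allocated efficiently from $n$ observations when only the rows of the factor are $k$-sparse. The precision matrix cannot then be estimated consistently for $p\gg n$, and the plug-in portfolio can fail. We show that the optimal portfolio can still be learned. Its minimax relative loss is of order $\min\{1,\ k(\sqrt p+p\gamma)\log p/n\}$, where $\gamma$ is the largest share of the optimal squared Sharpe ratio attainable with $2k$ assets. For diversified problems and fixed $k\ge2$, efficient allocation is therefore possible if and only if $p=o(n^2/\log^2 n)$. The rate is attained by rehedging the plug-in portfolio on a second half of the sample. The procedure needs no eigenvalue bound, column sparsity, sure screening or normality.

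*JEL classification:* C13, C58, G11

*Keywords:* Cholesky decomposition; Minimax rate; Minimum variance portfolio; Refitted cross validation; Sample splitting

## 1. Introduction

The modified Cholesky decomposition $\Omega=L^TD^{-1}L$ turns the estimation of a precision matrix into a sequence of regressions (Pourahmadi, 1999; Huang et al., 2006). Motivated by portfolio allocation, Wang et al. (2020) fitted these regressions by refitted cross validation (RCV). They obtained the spectral norm rate $(k^3\log p/n)^{1/2}$, which makes the plug-in portfolio efficient in exponentially large dimension. Besides $k$-sparse rows of $L$, their theorem uses $k$-sparse columns, bounded eigenvalues, and sure screening of every nonzero coefficient. These three conditions are restrictive for asset returns. An index fills a whole column of $L$ and creates a large eigenvalue, and small loadings escape screening. We ask what row sparsity alone is worth to an investor.

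Existing results do not answer this question. Lee et al. (2019) studied spectral norm rates under column sparsity and bounded eigenvalues, and Liu and Ren (2020) found the minimax rates for bandable factors. Verzelen (2010) needed no eigenvalue condition, but used the Kullback loss, which does not vanish when $p>n$. For portfolios, the sample covariance matrix gives a relative loss of order $p/n$ (Reed et al., 1974). Guarantees for $p>n$ have been obtained from a sparse precision matrix (Cai et al., 2020; Callot et al., 2021), from a few strong factors (Ding et al., 2021; Chang et al., 2026), or from sparse optimal weights (Fan et al., 2019). Row sparsity of $L$ implies none of these. Goldberg et al. (2022) showed in a one-factor model that a correction aimed at the constraint vector can greatly improve a plug-in portfolio. Our method shares that idea.

In this paper we determine the minimax rate, including its logarithmic factor. The admissible dimension turns out to be about $n^2$. The errors of the $p$ regressions may line up and ruin the plug-in portfolio. Each error involves few assets, however, so their sum can be hedged by one further penalized fit. We also find what each omitted condition contributes. Bounded eigenvalues alone, or column sparsity alone, improves the rate for diversified problems by at most a factor $\log p$. Known supports remove the $n^2$ barrier, provided that the two half-sample factors are multiplied rather than averaged.

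Section 2 presents the procedure and its rate. Section 3 gives the lower bounds and treats sure screening. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. A rehedged estimator for the optimal portfolio

Let $\mathbf x=(X_1,\dots,X_p)^T$, $p\ge2$, be centered, with covariance matrix $\Sigma\succ0$ and $\Omega=\Sigma^{-1}=L^TD^{-1}L$. Here $L$ is unit lower triangular with rows $\ell_t^T$, and $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Write $\|v\|_Q=(v^TQv)^{1/2}$, and let $\|\cdot\|$ be the Euclidean or spectral norm. Then

$$\|\ell_t\|_\Sigma=\sigma_t,\qquad \ell_t^T\Sigma v=0\ \text{ whenever }\mathrm{supp}(v)\subseteq\{1,\dots,t-1\}.\tag{2.1}$$

A vector $\mu\neq0$ is given. It may contain the investor's expected returns, and $\mu=\mathbf 1$ gives the global minimum variance portfolio. The portfolio of least variance for a prescribed value of $\mu^Tw$ is proportional to

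$$w^*=\Omega\mu=\sum_{t=1}^p a_t\ell_t,\qquad a_t=\ell_t^T\mu/\sigma_t^2 .$$

Put $\theta^2=\mu^T\Omega\mu=\sum_t\sigma_t^2a_t^2$. We use the relative loss in squared Sharpe ratio,

$$\mathcal L(w)=1-\frac{(\mu^Tw)^2}{\theta^2\|w\|_\Sigma^2}=\min_{c\in\mathbb R}\frac{\|cw-w^*\|_\Sigma^2}{\theta^2},\tag{2.2}$$

with $\mathcal L(0)=1$. The minimum is attained at $c=\mu^Tw/\|w\|_\Sigma^2$. After rescaling to meet the constraint, $w$ has $\{1-\mathcal L(w)\}^{-1}$ times the optimal variance.

We observe $n$ independent copies of $\mathbf x$, with $n$ even. The second moment matrices of the two halves of the sample are $S_1$ and $S_2$.

### 2.1. The plug-in estimator

RCV selects the predictors of each row on one half and refits them by least squares on the other. It then exchanges the halves and averages the two estimates of $L$ and of $D$. Call the resulting precision matrix $\widehat\Omega_{\rm RCV}$. One dense column is enough to defeat it.

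**Example 2.1.** Let $p=2m$, $4n\le m$, $\log p=o(n)$ and $\mu=\mathbf 1$. Take independent standard normal $\varepsilon_t$. Set $X_t=\varepsilon_t$ for $t\le m$, and $X_t=\varepsilon_t-\xi_tm^{-1/2}X_1$ for $t>m$, where $\xi_t=\pm1$. Each row has at most one predictor, and the eigenvalues of $\Sigma$ lie in $[1/4,4]$. We verify two facts in the Appendix.

(a) Every estimator $\widehat\Omega$ satisfies $\max_\xi E\|\widehat\Omega-\Omega\|^2\ge1/4$.

(b) Let all $\xi_t=1$, and let RCV select in each row the predictor with the largest absolute sample correlation. Then $\mathcal L(\widehat\Omega_{\rm RCV}\mathbf 1)\ge1/8-o_P(1)$.

Each loading on $X_1$ is too small to detect. Together they call for a position of size $\sqrt m$ in $X_1$, which the plug-in portfolio omits.

### 2.2. Rehedged estimator

In the first step, we compute pilot estimates $\tilde L$ and $\tilde D$ from the first half. We form the plug-in portfolio $\tilde w=\tilde L^T\tilde D^{-1}\tilde L\mu$ and set $\tilde\theta^2=\mu^T\tilde w$. Any pilot may be used, including RCV. The *best subset pilot* takes $\tilde\ell_t$ to minimize $\|\ell\|_{S_1}$ over vectors whose $t$th entry is one, whose later entries are zero, and which have at most $k$ other nonzero entries. It sets $\tilde\sigma_t=\|\tilde\ell_t\|_{S_1}$.

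In the second step, we add a hedge made of baskets of at most $s$ assets, and charge each basket its own volatility. Define

$$N_Q(v)=\inf\Big\{\sum_i\|v_i\|_Q:\ v=\sum_iv_i,\ \|v_i\|_0\le s\Big\}.$$

For a tuning constant $A$, let $\delta=A(s\log p/n)^{1/2}$. The rehedged estimator is

$$\widehat w\in\operatorname*{argmin}_w\Big\{\tfrac12w^TS_2w-\mu^Tw+8\delta\tilde\theta\,N_{S_2}(w-\tilde w)\Big\},\tag{2.3}$$

with $\widehat w=\tilde w$ if no minimizer exists.

The penalty is a volatility-weighted latent group lasso (Jacob et al., 2009). Problem (2.3) is convex and has polynomial size for fixed $s$. For $s=1$ it has an ordinary weighted $\ell_1$ penalty. Improving a given portfolio by $\ell_1$-constrained regression was proposed by Fan et al. (2012).

### 2.3. Rate of convergence

We use two conditions.

**(C1)** $E\exp\{(v^T\mathbf x)^2/K^2\}\le2$ whenever $\|v\|_\Sigma=1$.

**(C2)** Each row of $L$ has at most $k$ nonzero off-diagonal entries, where $k\ge1$.

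Condition (C1) holds with $K=2$ for every normal distribution. It is stronger than a coordinatewise tail condition, but it allows the regression errors to depend on the predictors.

We measure the concentration of the allocation problem by

$$\gamma_s=\max_{1\le\|v\|_0\le s}\frac{(\mu^Tv)^2}{\theta^2\|v\|_\Sigma^2}\in(0,1].\tag{2.4}$$

For $\mu=\mathbf 1$, bounded eigenvalues give $\gamma_s=O(s/p)$. They are not necessary for this. Consider the index model $X_t=\beta_tX_1+\varepsilon_t$, $t\ge2$, with $D=I$. There

$$\gamma_s\le\frac{1+s\max_t(1-\beta_t)^2}{1+\sum_t(1-\beta_t)^2},$$

which is $O(s/p)$ for bounded and dispersed betas.

**Theorem 1.** *Assume (C1). There are a constant $A_0(K)$ and an absolute constant $C$ such that the following hold for $A\ge A_0(K)$.*

*(a) Let $\eta\ge\delta$, and let $\mathcal P$ be the event that*

$$N_\Sigma(\tilde\ell_t-\ell_t)\le\eta\sigma_t\quad\text{and}\quad|\sigma_t^2/\tilde\sigma_t^2-1|\le\eta\qquad\text{for all }t.$$

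*With probability at least $P(\mathcal P)-2p^{-2}$,*

$$\mathcal L(\widehat w)\le C\{\sqrt p\,\eta\delta+(1+p\gamma_s)\eta^2\}.$$

*(b) Assume also (C2), and use the best subset pilot with $s=2k$. With probability at least $1-4p^{-2}$,*

$$\mathcal L(\widehat w)\le CA^2\,\frac{k\log p}{n}\,\big(\sqrt p+p\gamma_{2k}\big).\tag{2.5}$$

The constants do not depend on the spectrum of $\Sigma$, the column counts of $L$, or the size of its entries. In Example 2.1 the rehedged portfolio is efficient as soon as $\sqrt p\log p=o(n)$, although no estimator of $\Omega$ is consistent.

Part (a) also covers implementation with standard software. Take $s=1$ and a pilot with $\eta\asymp k(\log p/n)^{1/2}$, the usual accuracy of the scaled lasso under a compatibility condition (Sun and Zhang, 2012). The bound becomes $k(\sqrt p+kp\gamma_1)\log p/n$.

## 3. Optimality

### 3.1. Minimax lower bounds

In this subsection $\mathbf x$ is normal and $\mu=\mathbf 1$. Let $\mathcal G(k,\gamma)$ be the set of covariance matrices that satisfy (C2) and $\gamma_{2k}\le\gamma$. For a class $\mathcal G$, write $\mathcal R(\mathcal G)=\inf_{\widehat w}\sup_{\Sigma\in\mathcal G}E\mathcal L(\widehat w)$, where the infimum is over all estimators.

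**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. There are $c_\epsilon>0$ and $p_\epsilon$ such that the following hold whenever $p\ge p_\epsilon$, $k\ge2$, $\gamma\ge70k/p$ and $k(\sqrt p+p\gamma)\le p^{1-\epsilon}$.*

*(a) We have*

$$\mathcal R(\mathcal G(k,\gamma))\ge c_\epsilon\min\Big\{1,\ \frac{k\log p}{n}(\sqrt p+p\gamma)\Big\}.$$

*(b) The subclass with all eigenvalues in $[1/4,4]$ has minimax risk at least $c_\epsilon\min\{1,k\sqrt p/n\}$.*

*(c) The bound in (b) also holds for the subclass in which each column of $L$ has at most $k$ nonzero off-diagonal entries.*

The upper restriction on $k$ and $\gamma$ excludes only cases in which (2.5) improves on the unstructured rate $p/n$ by less than a factor $p^\epsilon$.

Since $\mathcal L\le1$, Theorem 1(b) also bounds the expected loss when $n\le p^2$. For such $n$, and under the conditions of Theorem 2, we conclude that

$$\mathcal R(\mathcal G(k,\gamma))\asymp\min\Big\{1,\ \frac{k\log p}{n}\,(\sqrt p+p\gamma)\Big\}.\tag{3.1}$$

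The rate has an elbow at $\gamma=p^{-1/2}$. Below it, further diversification does not help, and uniform efficiency is possible if and only if $k\sqrt p\log p=o(n)$. In that range, parts (b) and (c) show that neither bounded eigenvalues nor column sparsity, taken alone, gains more than a factor $\log p$.

### 3.2. The value of sure screening

Suppose now that we have sets $\mathcal D_t\subseteq\{1,\dots,t-1\}$ of size at most $k$ that contain the true predictors. They may be fixed, or selected on separate data. Let $\widehat L^{(j)}$ and $\widehat D^{(j)}$ hold the least squares coefficients and unbiased residual variances computed from half $j$. Define the cross-product portfolio

$$\widehat w_\times=\widehat L^{(2)T}\{\widehat D^{(1)}\}^{-1}\widehat L^{(1)}\mu .$$

**Theorem 3.** *Let $\mathbf x$ be normal, $n\ge24$ and $1\le k\le n/8$.*

*(a) For every $p$, $\Sigma$ and $\mu$, we have $E\mathcal L(\widehat w_\times)\le C(k+p\gamma_k)/n$ with an absolute constant $C$.*

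*(b) Let $\Sigma=I$, $\mu=\mathbf 1$ and $\mathcal D_t=\{1\}$ for $t\ge2$. If $n\to\infty$ and $p/n^2\to\infty$, the RCV estimator with these supports satisfies $\mathcal L(\widehat\Omega_{\rm RCV}\mathbf 1)\to1$ in probability.*

When $\gamma_k=O(k/p)$, the bound in (a) is $O(k/n)$ in every dimension. The term $\sqrt p$ in (3.1) is therefore the cost of not knowing the supports. In (b), the same estimation error enters both factors, and its squares accumulate along a column. Using independent factors removes this bias, as in split-sample instrumental variables (Angrist and Krueger, 1995).

## 4. Discussions

We have shown that row sparsity of the Cholesky factor reduces the sample size needed for a diversified allocation from order $p$ to order $k\sqrt p\log p$, and no further. Throughout $n\ll p\ll n^2/(k\log p)^2$, the portfolio can be learned although the precision matrix cannot.

Some questions remain. We treat $\mu$ and the order of the variables as given. We have not determined the exact logarithmic factor for $k=1$, or for the subclasses in Theorem 2(b) and (c). Without a condition on the design, our procedure takes $p^{O(k)}$ operations, and we do not know whether this can be avoided.

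## Appendix

Write $N=N_\Sigma$. By the triangle inequality, $N(v)=\|v\|_\Sigma$ when $\|v\|_0\le s$. By (2.4), $|\mu^Tv|\le\sqrt{\gamma_s}\,\theta N(v)$ for all $v$.

We use the matrix deviation inequality of Liaw et al. (2017). Let $W$ have $\nu$ independent isotropic rows with sub-Gaussian norm at most $K$. Let $T$ be a subset of the Euclidean unit ball, $g$ a standard normal vector, and $x\ge1$. With probability at least $1-2e^{-x^2}$,

$$\sup_{z\in T}\big|\,\|Wz\|-\sqrt\nu\|z\|\,\big|\le CK^2\Big(E\sup_{z\in T}g^Tz+x\Big).\tag{A.1}$$

**Lemma A.1.** *Assume (C1), $A\ge A_0(K)$ and $\delta\le1$. Let $S$ be $S_1$ or $S_2$, and let $U$ be a fixed set of at most $p$ vectors. With probability at least $1-2p^{-2}$:*

*(i) $\big|\|v\|_S-\|v\|_\Sigma\big|\le\delta N(v)$ for all $v$;*

*(ii) $\big|\|v\|_S^2-\|v\|_\Sigma^2\big|\le\delta\|v\|_\Sigma^2$ whenever $v\in U$ or $\|v\|_0\le s$;*

*(iii) $|u^T(S-\Sigma)v|\le\delta\|u\|_\Sigma N(v)$ for all $u\in U$ and all $v$.*

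**Proof.** Let $\mathcal T$ be the convex hull of all $v$ with $\|v\|_\Sigma\le1$ that are $s$-sparse or are multiples of an element of $U$. It is symmetric and contains the unit ball of $N$.

The set $\Sigma^{1/2}\mathcal T$ is the convex hull of the unit balls of at most $p^s+p$ subspaces of dimension at most $s$. By Gaussian concentration, the expectation in (A.1) for this set is at most $\sqrt s+\{2\log(p^s+p)\}^{1/2}$. Apply (A.1) to the rows $\Sigma^{-1/2}\mathbf x_i$ with $x^2=2\log p$. For large $A_0(K)$, this gives $|\|v\|_S-\|v\|_\Sigma|\le\delta/6$ on $\mathcal T$. Hence $|v^T(S-\Sigma)v|\le\delta/2$ on $\mathcal T$.

Homogeneity gives (i) and (ii). If $u,v\in\mathcal T$, then $(u\pm v)/2\in\mathcal T$, so polarization gives (iii). ∎

**Proof of Theorem 1.** (a) Let $\rho=\sqrt p\,\eta\delta+(1+p\gamma_s)\eta^2$. Since $\mathcal L\le1$, we may assume $\rho\le1/100$. Then $\delta\le\eta\le1/10$. Condition on a first half for which $\mathcal P$ holds, and put

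$$e_t=\tilde\ell_t-\ell_t,\qquad\tilde a_t=\tilde\ell_t^T\mu/\tilde\sigma_t^2,\qquad\bar w=\sum_t\tilde a_t\ell_t .$$

We first show that $\bar w$ is close to $w^*$ in variance and close to $\tilde w$ in the norm $N$. We have

$$\sigma_t(\tilde a_t-a_t)=\Big(\frac{\sigma_t^2}{\tilde\sigma_t^2}-1\Big)\sigma_ta_t+\frac{\sigma_t^2}{\tilde\sigma_t^2}\,\frac{\mu^Te_t}{\sigma_t}.\tag{A.2}$$

The $\ell_t$ are $\Sigma$-orthogonal by (2.1). Therefore

$$\|\bar w-w^*\|_\Sigma\le\eta\theta(1+2\sqrt{p\gamma_s})\le\sqrt{5\rho}\,\theta\le\theta/4.\tag{A.3}$$

Since $\|\bar w\|_\Sigma^2=\sum_t\sigma_t^2\tilde a_t^2$ and $\tilde\theta^2=\sum_t\tilde\sigma_t^2\tilde a_t^2$, it follows that $\theta/2\le\tilde\theta\le2\theta$. Also $\tilde w-\bar w=\sum_t\tilde a_te_t$, so the Cauchy–Schwarz inequality gives

$$R:=N(\tilde w-\bar w)\le\eta\sum_t\sigma_t|\tilde a_t|\le2\sqrt p\,\eta\theta.\tag{A.4}$$

The rest is a slow-rate argument of the type in Greenshtein and Ritov (2004). Apply Lemma A.1 to $S=S_2$ with $U=\{w^*,\bar w-w^*\}$. By (ii), $N/2\le N_S\le2N$, so

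$$2\delta\theta N\le8\delta\tilde\theta N_S\le32\delta\theta N .$$

Because $\mu=\Sigma w^*$, the objective in (2.3) differs by a constant from

$$\Psi(w)=\tfrac12\|w-w^*\|_S^2+(w-\bar w)^T(S-\Sigma)w^*+8\delta\tilde\theta N_S(w-\tilde w).$$

By (iii) and the triangle inequality,

$$\Psi(w)\ge\tfrac12\|w-w^*\|_S^2+\delta\theta N(w-\bar w)-2\delta\theta R .$$

In particular, a minimizer exists. By (ii), $\Psi(\bar w)\le\|\bar w-w^*\|_\Sigma^2+32\delta\theta R$. Combining $\Psi(\widehat w)\le\Psi(\bar w)$ with (A.3) and (A.4), we get

$$\tfrac12\|\widehat w-w^*\|_S^2+\delta\theta N(\widehat w-\bar w)\le5\rho\theta^2+34\delta\theta R\le73\rho\theta^2 .$$

Now (i) and (ii) yield

$$\|\widehat w-\bar w\|_\Sigma\le\|\widehat w-w^*\|_S+\|\bar w-w^*\|_S+\delta N(\widehat w-\bar w)\le C\sqrt\rho\,\theta .$$

Together with (A.3) and (2.2), this proves (a).

(b) We may assume $\delta\le1/2$. Apply Lemma A.1 to $S_1$ with $U=\{\ell_1,\dots,\ell_p\}$. The vector $e_t$ is $2k$-sparse, and $e_t^T\Sigma\ell_t=0$ by (2.1). The inequality $\|\tilde\ell_t\|_{S_1}\le\|\ell_t\|_{S_1}$ gives

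$$(1-\delta)\|e_t\|_\Sigma^2\le\|e_t\|_{S_1}^2\le-2e_t^T(S_1-\Sigma)\ell_t\le2\delta\sigma_t\|e_t\|_\Sigma .$$

Thus $N(e_t)\le4\delta\sigma_t$. Next, $\tilde\ell_t$ is $2k$-sparse and $\|\tilde\ell_t\|_\Sigma\ge\sigma_t$. Hence

$$(1-\delta)\sigma_t^2\le\tilde\sigma_t^2\le\|\ell_t\|_{S_1}^2\le(1+\delta)\sigma_t^2 .$$

So $\mathcal P$ holds with $\eta=4\delta$, and (a) applies. ∎

The lower bounds use a model in which each asset has $kr$ weak loadings. We later take $r\asymp\log p$ and realize these loadings with only $k$ predictors per asset. This is the source of the factor $\log p$.

Let $m,k,r\ge1$, and let $q$ be a prime with $2^r\le q\le2\sqrt m$. Index $H=krq$ factors by $(i,j,z)$, where $1\le i\le k$, $1\le j\le r$ and $z\in\mathbb Z_q$. A *line of class $i$* is specified by a pair $(\alpha,\beta)\in\mathbb Z_q\times\{1,\dots,2^r\}$. It consists of the $r$ indices $(i,j,\alpha+\beta j)$, $j\le r$. A uniformly random line contains a given index of its class with probability $1/q$. Lines with different pairs share at most one index.

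For each $t\le m$ and $i\le k$, draw an independent uniform line $\Lambda_{ti}$ of class $i$. Let $M\in\{0,1\}^{m\times H}$ have the indicator of $\bigcup_i\Lambda_{ti}$ as its $t$th row. Set

$$\kappa=\frac1{64},\qquad b^2=\kappa\min\Big\{\frac1n,\frac q{mkr}\Big\},\qquad\rho_0=\frac{b^2mkr}{q}=\kappa\min\Big\{1,\frac{mkr}{qn}\Big\}.$$

Let $\xi$ be a vector of independent uniform signs, independent of the lines. We consider two designs.

- **Design I:** $q\ge\sqrt m$, $\xi\in\{\pm1\}^H$ and $B=bM\,\mathrm{diag}(\xi)$.
- **Design II:** $q\ge kr$, $\xi\in\{\pm1\}^m$ and $B=b\,\mathrm{diag}(\xi)M$.

Given $B$, the data $\mathcal X$ are $n$ independent copies of $(f,y)$. Here $y=\varepsilon-Bf$, and $f\in\mathbb R^H$ and $\varepsilon\in\mathbb R^m$ are independent standard normal vectors.

**Lemma A.2.** *In either design, the fraction $\phi$ of incorrect signs of any estimator of $\xi$ satisfies $E\phi\ge1/4$.*

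**Proof.** We combine Assouad's argument with a second moment bound of the kind used in sparse detection (Ingster et al., 2010).

Fix $J\le k$ classes and a sign for each factor. Let $v$ equal $b$ times these signs on independent uniform lines from the $J$ classes, and zero elsewhere. Let $\mathbf F$ be the $n\times H$ matrix of factor observations, and let $\mathbf e\in\mathbb R^n$ be an independent standard normal vector. Denote by $P_J$ the law of $(\mathbf F,\mathbf e-\mathbf Fv)$, averaged over the lines, and by $P_0$ the law for $v=0$.

Let $v'$ be an independent copy of $v$. Then $\tau:=\|v\|^2=Jrb^2\le\kappa q/m\le1/8$, and $0\le v^Tv'\le\tau$. Hence

$$E_f\exp\{(v^Tf)(v'^Tf)\}=\{(1-v^Tv')^2-\tau^2\}^{-1/2}\le\exp(2v^Tv'+\tau^2).$$

It follows that

$$\mathrm{KL}(P_J\|P_0)\le\log E_0(dP_J/dP_0)^2\le n\tau^2+J\log E\exp(2\kappa|\Lambda\cap\Lambda'|),$$

where $\Lambda$ and $\Lambda'$ are independent lines of one class. These lines meet with probability at most $r/q$, and have the same pair with probability $2^{-r}/q$. So

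$$E\exp(2\kappa|\Lambda\cap\Lambda'|)\le1+\frac rq(e^{2\kappa}-1)+\frac{e^{2\kappa r}-1}{2^rq}\le1+\frac{6\kappa r}q .$$

Also $n\tau^2\le(\kappa Jr)(\kappa q/m)\le\kappa Jr/q$, because $q^2\le4m$. Therefore

$$\mathrm{KL}(P_J\|P_0)\le7\kappa Jr/q.\tag{A.5}$$

Write $\mathcal I$ for mutual information. In Design II, the sign $\xi_t$ affects only the $t$th response, and the responses are independent given $\mathbf F$. Thus (A.5) with $J=k$ gives $\mathcal I(\xi_t;\mathcal X)\le7\kappa$.

In Design I, let $\xi^{(i)}$ be the signs of class $i$. Let $V_i$ collect the signs and lines of all other classes. By independence and the chain rule,

$$\sum_h\mathcal I(\xi_h;\mathcal X)\le\mathcal I(\xi;\mathcal X)\le\sum_{i=1}^k\mathcal I(\xi^{(i)};\mathcal X\mid V_i).$$

Given $V_i$, subtract the contributions of the other classes from the responses. The $m$ adjusted responses are independent given $\mathbf F$ and $\xi^{(i)}$. By (A.5) with $J=1$, each term on the right is at most $7\kappa mr/q\le7\kappa rq$. The sum is at most $7\kappa H$.

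In both designs, the average information per sign is thus at most $7\kappa$. By Pinsker's inequality, a uniform sign with information $\iota$ is misjudged with probability at least $(1-\sqrt{2\iota})/2$. Jensen's inequality gives $E\phi\ge(1-\sqrt{14\kappa})/2\ge1/4$. ∎

**Proof of Theorem 2.** Let $m=\lfloor p/8\rfloor$, and take $p$ large throughout. The column sums $d_h$ of $M$ are binomial with mean $m/q\ge\sqrt m/2$. Let $\mathcal E$ be the event that $m/(2q)\le d_h\le2m/q$ for all $h$. We will always have $H\le p$, so Chernoff's bound gives

$$P(\mathcal E^c)\le2He^{-m/(8q)}\le1/20 .$$

The squared spectral norm is at most the largest absolute row sum times the largest absolute column sum. On $\mathcal E$, therefore, $\|B\|^2\le2\rho_0\le1/32$.

(a) *Step 1: parameters.* Let $r=\lfloor(\epsilon/4)\log_2p\rfloor$. If $\gamma\le9/\sqrt m$, use Design I with a prime $q\in[\sqrt m,2\sqrt m]$. Otherwise use Design II with a prime $q\in[9/\gamma,18/\gamma]$. Such primes exist by Bertrand's postulate.

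In both cases $q\le2\sqrt m$, $m/q\asymp\sqrt p+p\gamma$, and $q\ge kp^\epsilon/3\ge\max(2^r,kr)$. So Lemma A.2 applies, and $\rho_0$ has the order of the claimed bound.

*Step 2: a row-sparse realization.* List the factors $f$ first. Next, for every line $(i,\alpha,\beta)$, every $j\le r$ and every sign string $(\zeta_1,\dots,\zeta_j)$, introduce a relay variable

$$G_{i,\alpha,\beta,(\zeta_1,\dots,\zeta_j)}=G_{i,\alpha,\beta,(\zeta_1,\dots,\zeta_{j-1})}+\zeta_jf_{(i,j,\alpha+\beta j)}+\omega Z.$$

The empty string gives $G=0$. Each relay has its own standard normal innovation $Z$, and $\omega>0$ is chosen below. List the relays by increasing $j$. The factors and relays together number at most $3kq4^r\le3p^{1-\epsilon/2}$.

Then list $m$ responses. The $t$th response is $\varepsilon_t$ minus $b$ times the sum of $k$ relays. These are the full-length relays of the lines $\Lambda_{t1},\dots,\Lambda_{tk}$ whose sign strings agree with row $t$ of $B$. Complete the list to $p$ variables with independent standard normals $o$. Each variable has at most $\max(2,k)=k$ predictors, so (C2) holds.

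Let $\mathbf z$ collect the relay innovations. Then $y=\varepsilon-Bf-\omega B'\mathbf z$ for a matrix $B'$ that does not depend on $\omega$. The vector $\mathbf x'=(f,\mathbf z,y,o)$ equals $T\mathbf x$ for an invertible matrix $T$ that does not depend on $(\xi,\Lambda)$.

There are finitely many values of $(\xi,\Lambda)$. We can therefore choose $\omega$ so small that $\bar B=[B,\omega B']$ has norm at most one on $\mathcal E$, and the law of the sample of $\mathbf x'$ is always within total variation $1/20$ of its limit at $\omega=0$. In that limit, $\mathbf z$ and $o$ carry no information. Lemma A.2 then gives, for every estimator of $\xi$,

$$E(\phi\,1_{\mathcal E})\ge1/4-1/20-1/20\ge1/8.\tag{A.6}$$

The Cholesky factor of $\mathbf x'$ is $I+\Gamma$, where the only nonzero block of $\Gamma$ is $\bar B$. Its inverse is $I-\Gamma$. On $\mathcal E$, the covariance matrix of $\mathbf x'$ thus has eigenvalues in $[1/4,4]$. Writing $w'=T^{-T}w$, we have $w^T\mathbf x=w'^T\mathbf x'$ and

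$$\|w\|_\Sigma^2\ge\|w'\|^2/4.\tag{A.7}$$

*Step 3: the loss.* For now take $\mu=T^{-1}\mu'$, where $\mu'=(0,0,\mathbf 1,0)$ in Design I and $\mu'=(\mathbf 1,0,0,0)$ in Design II. Then $\mu^Tw=\mu'^Tw'$, and the transformed optimal portfolio is $(I+\Gamma)^T(I+\Gamma)\mu'$. On $\mathcal E$, direct calculation gives the following.

- In Design I, $\theta^2=m$, and the optimal weight on $f_h$ is $\xi_hbd_h$.
- In Design II, $H\le\theta^2\le2H$, and the optimal weight on $y_t$ is $\xi_tbkr$.

Given an estimator $\widehat w$, change its sign if necessary so that $\mu^T\widehat w\ge0$. The minimizing $c$ in (2.2) is then nonnegative. Estimate $\xi$ by the signs of the corresponding coordinates of $\widehat w'$. Each incorrect sign forces an error at least as large as the optimal weight in that coordinate. By (A.7), on $\mathcal E$,

$$\mathcal L(\widehat w)\ge\frac{\phi H\{bm/(2q)\}^2}{4m}=\frac{\phi\rho_0}{16}\quad\text{(Design I)},\qquad\mathcal L(\widehat w)\ge\frac{\phi m(bkr)^2}{8H}=\frac{\phi\rho_0}8\quad\text{(Design II)}.$$

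By (A.6), the largest risk over the models in $\mathcal E$ is at least $\rho_0/128$.

*Step 4: membership in the class.* If $\|w\|_0\le2k$, then $w'$ has at most $2k$ nonzero weights on $y$ and at most $2kr$ on $f$. By the Cauchy–Schwarz inequality and (A.7), on $\mathcal E$,

$$\gamma_{2k}\le8k/m<\gamma\quad\text{(Design I)},\qquad\gamma_{2k}\le8kr/H=8/q<\gamma\quad\text{(Design II)}.$$

It remains to pass to $\mu=\mathbf 1$. For each of the finitely many $\Sigma$, the quantity $\gamma_{2k}$ is continuous in $\mu\ne0$, and $\mathcal L(w)$ is continuous in $\mu$ uniformly in $w$. Perturb $\mu$ so that it has no zero entry, while $\gamma_{2k}\le\gamma$ still holds and all losses change by at most $\rho_0/256$. Now replace each $X_j$ by $X_j/\mu_j$. This turns $\mu$ into $\mathbf 1$ and preserves the loss, $\gamma_{2k}$ and the zero pattern of $L$. Part (a) follows.

(b) Use Design I with $r=1$ and a prime $q\in[\sqrt m,2\sqrt m]$. Then $\rho_0\asymp\min\{1,k\sqrt p/n\}$. Take $\mathbf x=(f,y,o)$ without relays, and $\mu=\mathbf 1$. On $\mathcal E$ the eigenvalues lie in $[1/4,4]$. Hence $p/4\le\theta^2\le4p$ and $\gamma_{2k}\le32k/p$.

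The optimal weights are $\mathbf 1+B^T(\mathbf 1+B\mathbf 1)$ on $f$ and $\mathbf 1$ on $o$. Since $H=kq\le m$, we can pair each factor $f_h$ with its own variable $o_h$. Also $|(B\mathbf 1)_t|\le bk\le1/2$. The difference between the optimal weights on $f_h$ and $o_h$ therefore has sign $\xi_h$ and size at least $bm/(4q)$.

Normalize $\widehat w$ as in Step 3, and estimate $\xi_h$ by the sign of the same difference in $\widehat w$. Each incorrect sign contributes a squared error of at least $\{bm/(4q)\}^2/2$. Thus, on $\mathcal E$,

$$\mathcal L(\widehat w)\ge\frac{\phi H\{bm/(4q)\}^2}{2\cdot4\cdot4p}=\frac{m}{512p}\,\phi\rho_0 .$$

Lemma A.2 and $P(\mathcal E^c)\le1/20$ give (b).

(c) Use the design of (b). Attach to each factor a chain of $\lceil2m/\{q(k-1)\}\rceil$ relays,

$$G_{h,l}=G_{h,l-1}+\omega Z,\qquad G_{h,0}=f_h .$$

A response that loads on $f_h$ now loads, with the same coefficient, on one of these relays. On $\mathcal E$ we can assign at most $k-1$ responses to each relay. Off $\mathcal E$ the assignment is arbitrary.

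The construction uses at most $5m+2kq\le p$ variables. On $\mathcal E$, every row and every column of $L$ has at most $k$ nonzero off-diagonal entries. Again $y=\varepsilon-Bf-\omega B'\mathbf z$, and $T$ does not depend on $(\xi,\Lambda)$. So (A.6), (A.7) and Steps 3 and 4 for Design I apply without change. ∎

**Proof of Theorem 3.** (a) Let $e_t^{(j)}=\widehat\ell_t^{(j)}-\ell_t$ and $\nu_t=n/2-|\mathcal D_t|\ge3n/8\ge9$. By normal regression theory, $\nu_t\widehat\sigma_t^{2(j)}/\sigma_t^2$ has the $\chi^2_{\nu_t}$ distribution and is independent of $e_t^{(j)}$. The vector $e_t^{(j)}$ is supported on $\mathcal D_t$, where its second moment matrix is $\sigma_t^2\Sigma_{\mathcal D_t\mathcal D_t}^{-1}/(\nu_t-1)$. Hence

$$E\Big(\frac{\sigma_t^2}{\widehat\sigma_t^{2(j)}}-1\Big)^2\le\frac Cn,\qquad E(\mu^Te_t^{(j)})^2\le\frac{C\sigma_t^2\gamma_k\theta^2}n,\qquad E\|e_t^{(j)}\|_\Sigma^2\le\frac{Ck\sigma_t^2}n .$$

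Define $\tilde a_t$ and $\bar w$ from the first half, as in the proof of Theorem 1. By (A.2),

$$E\|\bar w-w^*\|_\Sigma^2\le C\theta^2(1+p\gamma_k)/n .$$

Next, $\widehat w_\times-\bar w=\sum_t\tilde a_te_t^{(2)}$. Given the first $t-1$ columns of the second half, $e_t^{(2)}$ has mean zero and the earlier errors are determined. The $\tilde a_t$ are independent of that half. So the cross terms vanish, and

$$E\|\widehat w_\times-\bar w\|_\Sigma^2\le(Ck/n)\,E\|\bar w\|_\Sigma^2 .$$

The last two bounds and $k\le n$ prove (a).

(b) Condition on the first column of the data. The pairs $(\widehat l_{t1},\widehat\sigma_t^2)$, $t\ge2$, are then independent and identically distributed. Their components are independent, with laws $\mathcal N(0,v)$ and $\chi^2_{n-2}/(n-2)$, where $nv\to1$ in probability.

The portfolio $w=\widehat\Omega_{\rm RCV}\mathbf 1$ has $w_t=(1+\widehat l_{t1})/\widehat\sigma_t^2$ for $t\ge2$. By Chebyshev's inequality,

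$$w_1=\widehat\sigma_1^{-2}+\sum_{t\ge2}\widehat l_{t1}w_t=\{1+o_P(1)\}\,p/n,\qquad\mathbf 1^Tw=O_P(p).$$

Therefore $1-\mathcal L(w)\le(\mathbf 1^Tw)^2/(pw_1^2)=O_P(n^2/p)$. ∎

**Proof of the claims in Example 2.1.** Here $L=I+\Gamma$ with $\|\Gamma\|=1$ and $\Gamma^2=0$, which gives the eigenvalue bounds.

(a) Flipping one sign $\xi_t$ changes the law of the sample by Kullback divergence $2n/m\le1/2$. Under uniform signs, each $\xi_t$ is therefore misjudged with probability at least $1/4$. Since $\Omega_{t1}=\xi_tm^{-1/2}$, the first column of any estimator has average squared error at least $1/4$.

(b) Let $\tau_n=(\log p/n)^{1/2}$ and $w=\widehat\Omega_{\rm RCV}\mathbf 1$. With probability tending to one, all entries of $S_1-I$ and $S_2-I$ are $O(\tau_n)$. Each row of $\widehat L$ then has at most two nonzero off-diagonal entries, both $O(\tau_n)$, and $\widehat\sigma_t^2=1+O(\tau_n)$. Hence $\mathbf 1^Tw=\{1+o(1)\}p$ and $w_1=O(1+\tau_nV)$, where $V$ is the number of times that $X_1$ is selected.

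On either half, row $t\le m$ selects $X_1$ with probability $1/(t-1)$. Row $t>m$ selects it only if it beats $X_2,\dots,X_m$. That event would have probability $1/m$ if the loading of $X_t$ were zero. The likelihood ratio against that case has second moment $(1-2/m)^{-n/4}=O(1)$. By the Cauchy–Schwarz inequality, the event has probability $O(m^{-1/2})$. So $V=O_P(\sqrt m)$ and $w_1=o_P(\sqrt m)$.

Finally, $w_1^*\ge\sqrt m$ and $\theta^2=\{2+o(1)\}m$. The minimizing $c$ in (2.2) satisfies $|c|\le\theta^2/|\mathbf 1^Tw|=O_P(1)$. Thus

$$\mathcal L(w)\ge\frac{(w_1^*-cw_1)^2}{4\theta^2}\ge\frac18-o_P(1).\qquad∎$$

## References

Angrist, J.D., Krueger, A.B., 1995. Split-sample instrumental variables estimates of the return to schooling. J. Bus. Econom. Statist. 13, 225–235.

Cai, T.T., Hu, J., Li, Y., Zheng, X., 2020. High-dimensional minimum variance portfolio estimation based on high-frequency data. J. Econometrics 214, 482–494.

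Callot, L., Caner, M., Önder, A.Ö., Ulaşan, E., 2021. A nodewise regression approach to estimating large portfolios. J. Bus. Econom. Statist. 39, 520–531.

Chang, J., Ding, Y., Shi, Z., Zhang, B., 2026. Zero variance portfolio. arXiv:2602.19462.

Ding, Y., Li, Y., Zheng, X., 2021. High dimensional minimum variance portfolio estimation under statistical factor models. J. Econometrics 222, 502–515.

Fan, J., Weng, H., Zhou, Y., 2019. Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Fan, J., Zhang, J., Yu, K., 2012. Vast portfolio selection with gross-exposure constraints. J. Amer. Statist. Assoc. 107, 592–606.

Goldberg, L.R., Papanicolaou, A., Shkolnik, A., 2022. The dispersion bias. SIAM J. Financial Math. 13, 521–550.

Greenshtein, E., Ritov, Y., 2004. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. Bernoulli 10, 971–988.

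Huang, J.Z., Liu, N., Pourahmadi, M., Liu, L., 2006. Covariance matrix selection and estimation via penalised normal likelihood. Biometrika 93, 85–98.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electron. J. Stat. 4, 1476–1526.

Jacob, L., Obozinski, G., Vert, J.-P., 2009. Group lasso with overlap and graph lasso. In: Proceedings of the 26th International Conference on Machine Learning, pp. 433–440.

Lee, K., Lee, J., Lin, L., 2019. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. Ann. Statist. 47, 3413–3437.

Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R., 2017. A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math. 2169, Springer, pp. 277–299.

Liu, Y., Ren, Z., 2020. Minimax estimation of large precision matrices with bandable Cholesky factor. Ann. Statist. 48, 2428–2454.

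Pourahmadi, M., 1999. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. Biometrika 86, 677–690.

Reed, I.S., Mallett, J.D., Brennan, L.E., 1974. Rapid convergence rate in adaptive arrays. IEEE Trans. Aerosp. Electron. Syst. 10, 853–863.

Sun, T., Zhang, C.-H., 2012. Scaled sparse linear regression. Biometrika 99, 879–898.

Verzelen, N., 2010. Adaptive estimation of covariance matrices via Cholesky decomposition. Electron. J. Stat. 4, 1113–1150.

Wang, L., Chen, Z., Wang, C.D., Li, R., 2020. Ultrahigh dimensional precision matrix estimation via refitted cross validation. J. Econometrics 215, 118–130.
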